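\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\capa}{\operatorname{Cap}}
\newcommand{\DB}{B$^2$}
\newcommand{\DBA}{B$^2$ASIL}

\title{The filtering capacity of a network of particle islands,\\ with an application to the double bootstrap}
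\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which networks of processors can solve a filtering problem that is too hard for any one of them. The observations are generated by a hidden Markov model with positive observation densities, errors are averaged over the observations, and no mixing is assumed. To every network we attach a capacity, defined through the information that future observations carry about the current state. If the capacity is large, a particle filter with data-independent random routing is accurate. If it is small, then with high probability no typical trajectory is retained, whatever online particle algorithm is used, provided that ancestral lines are not revised. The two bounds match up to the fluctuations of the information and the logarithm of the horizon. We also prove that the double bootstrap, with systematic or adaptive island selection, needs no more particles in total than the best such algorithm, up to a factor polynomial in the horizon and the inverse accuracy. The number of islands must exceed a polynomial in the same quantities, but the islands may be arbitrarily small. For products of many copies of a stationary model satisfying a moment condition, we find the exact exponential trade-offs between island size and fan-out, and between island size and communication period.
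\end{abstract}

\section{Introduction}

This paper concerns \emph{particle filters} whose particles are spread over several processors. A particle filter alternates \emph{mutation}, which is easy to parallelize, with \emph{selection}, which requires particles to be compared and copied. It is therefore common to divide a population of size $N=N_1N_2$ into $N_1$ \emph{islands} of $N_2$ individuals and to limit the traffic between islands.

Several ways of doing so have been studied. In the local exchange filter of \cite{BDH}, neighboring islands swap particles. Its fluctuations, and its possible instability, are analyzed in \cite{HW}. The $\alpha$SMC framework of \cite{WLH} allows general interaction matrices, and \cite{ST} proves stability under strong mixing when their spectral gap is large enough relative to the range of the potentials. In the \emph{double bootstrap} (\DB) of \cite{VDDM}, whole islands are resampled. This may also be done adaptively, when the island weights become uneven (\DBA). Del Moral, Moulines, Olsson and Verg\'e \cite{DMOV} prove a central limit theorem for these two algorithms as $N_1$ and $N_2$ grow together, and bound the asymptotic variance over time.

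In the limit taken in \cite{DMOV} the model is fixed, so every island eventually becomes an accurate filter by itself. Indeed, their proofs rest on a deviation inequality that holds for all islands at once. Parallel computing is most needed in the opposite situation, where a single island would lose the signal. This happens quickly as the dimension grows \cite{BLB}. For one step of importance sampling the required sample size is the exponential of a relative entropy \cite{CD}; see \cite{HV} for a related result in information theory. For an undivided particle filter, \cite{Gol} bounds the bias through the tails of the ratio between smoothing and filtering laws. These results do not say whether many inadequate islands can be assembled into an adequate filter, or how much communication this takes.

Our aim is to answer these two questions. We describe the hardware by an arbitrary layered graph, whose edges say where a particle may send its children. We define an energy for probability measures on the paths of this graph, and call the reciprocal of the least energy the \emph{capacity}. The contributions are as follows.
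\begin{itemize}
\item The capacity decides whether filtering is possible on the network (Theorem~\ref{thm:cap}), up to the fluctuations of the information densities of the model and a term $\log n$, where $n$ is the horizon. The positive result uses a new filter in which routing may depend on the path already travelled, but not on the data. The negative result covers all online algorithms, including adaptive and biased ones.
\item Dividing the population costs at most a polynomial factor for {\DB} and {\DBA} (Theorem~\ref{thm:B2} and Corollary~\ref{cor:opt}). This holds model by model and for every island size, once $N_1$ exceeds a polynomial in $n$ and the inverse accuracy. For a fixed horizon we also find the threshold when islands are selected only at prescribed times (Theorem~\ref{thm:times}).
\item For $d$ independent copies of a stationary model satisfying a moment condition, we compute the exact exponential rates in $d$. If one island is exponentially too small, each island must feed exponentially many others, at an explicit rate. Rings, meshes and hypercubes then cannot pool their processors. When communication is infrequent, copying whole islands can be exponentially worse than resampling individuals.
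\end{itemize}

Some restrictions apply throughout. The data come from the model and errors are averaged over the data; Remark~\ref{rem:data} shows that this matters. The lower bounds concern the law of the trajectory and the likelihood, not each separate filter expectation. They do not apply to methods that alter or recombine ancestral lines, such as the block filters of \cite{RvH}. In the product models, accuracy is proved over exponentially long horizons, not uniformly in time.

Our upper bounds are obtained by planting the true signal among the particles. This is the spine change of measure of \cite{LPP}, which appears in conditional SMC \cite{ADH} and its $\alpha$SMC version \cite{HR}. The idea of taking a first moment given the spine is also used for directed polymers in \cite{Bir}. The form of Theorem~\ref{thm:cap} is modelled on Lyons's comparison of percolation and capacity on trees \cite{Ly}. The new steps are the choice of energy, the extraction of a routing rule from an arbitrary algorithm, and the control of an island that is far too small to be accurate.

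Section~\ref{sec:prelim} introduces the models, networks and error criterion. Section~\ref{sec:main} states the main results, and Section~\ref{sec:app} applies them to product models. The proofs are in Section~\ref{sec:proofs}, with three auxiliary lemmas in Appendix~\ref{sec:tech}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Some notation}

We write $x_{q:p}=(x_q,\dots,x_p)$ and $\nu f=\int f\,d\nu$. Fix a horizon $n\ge1$. The signal $X=X_{0:n-1}$ and the observations $Y_{0:n-1}$ take values in standard Borel spaces, which may vary with time. We allow an initial datum $Y_{<0}$, and set $Y_{<p}=(Y_{<0},Y_{0:p-1})$ and $Y=Y_{<n}$. The following assumption is in force everywhere.
\begin{itemize}
\item[\textbf{(A)}] Given $Y_{<0}$, the state $X_0$ has law $\eta_0$. Given $(X_{0:p},Y_{<p})$, the observation $Y_p$ has a strictly positive density $g_p(X_p,\cdot)$ with respect to a $\sigma$-finite measure. Given $(X_{0:p},Y_{<p+1})$, the state $X_{p+1}$ has law $M_p(X_p,\cdot)$. Each of $\eta_0,g_p,M_p$ may depend measurably on the observations in the corresponding conditioning.
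\end{itemize}
Write $g_p(x)=g_p(x,Y_p)$. Let $\eta_p$ be the law of $X_p$ given $Y_{<p}$, let $\pi$ be the law of $X$ given $Y$, and let $Z=\prod_{p<n}\eta_pg_p$ be the likelihood. Put
\[
\bar g_p=\frac{g_p}{\eta_pg_p},\qquad \bar Q_pf=\bar g_p\,M_pf,\qquad h_{q,p}=\bar Q_q\cdots\bar Q_{p-1}1\quad(0\le q\le p\le n),
\]
with $h_{p,p}=1$ and $h_{p,p+1}=\bar g_p$. Then $\eta_{p+1}=\eta_p\bar Q_p$. The number $h_{q,p}(x)$ is the density of $Y_{q:p-1}$ given $X_q=x$ and $Y_{<q}$, divided by its density given $Y_{<q}$. Hence
\begin{equation}\label{eq:h}
\eta_qh_{q,p}=1,\qquad \E[h_{q,p}(x)\mid Y_{<q}]=1\quad\text{for every }x .
\end{equation}
We call $\log h_{q,p}(X_q)$ an \emph{information density}. Its mean is the conditional mutual information $I(X_q;Y_{q:p-1}\mid Y_{<q})$.

\subsection{Networks and online algorithms}

A \emph{network} consists of finite sets $\sV_0,\dots,\sV_{n-1}$ of \emph{slots} and of directed edges from $\sV_{p-1}$ to $\sV_p$. A slot holds at most one particle. A \emph{route} is a sequence $k_{0:n-1}$ of slots joined by edges, and we assume that a route exists. For example, an island is a group of $N_2$ slots in each layer, and a link between two islands gives all edges between the corresponding groups.

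\begin{definition}\label{def:online}
Let $\zeta$ be a random seed independent of $(X,Y)$, and let $\cG_p=\sigma(\zeta,Y_{<p})$. At time $p$, an \emph{online algorithm} occupies a nonempty set of slots $k\in\sV_p$ with particles $\xi_p^k$. If $p\ge1$, it gives each particle a parent in an occupied slot that has an edge to $k$. These choices are $\cG_p$-measurable. Having seen $Y$, the algorithm returns a probability measure $\hat\pi$ carried by the ancestral lines of the last generation.
\end{definition}

The algorithm may know the exact filter, place its particles anywhere, and exchange any messages. Only the movement of ancestral lines is constrained.

\begin{remark}
Algorithms that see $Y_p$ before proposing the state at time $p$ are covered by a shift of the index. The process $X'_p=X_{p-1}$, with $X_0'$ constant, satisfies (A) with $g'_p=M_{p-1}g_p$ and $M'_p(x,dx')\propto M_{p-1}(x,dx')g_p(x')$, where $M_{-1}=\eta_0$. Our results then apply with the information densities of this model.
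\end{remark}

\subsection{Accuracy}

A \emph{test function} is a measurable function of the trajectory, possibly depending on $Y$, with values in $[0,1]$. An algorithm is \emph{unbiased} if it also returns $\hat Z\ge0$ such that $\E[\hat Z\,\hat\pi f\mid Y]=Z\,\pi f$ for all test functions $f$. Its error is
\[
\Delta_n=\tfrac12\E|L_n-1|=1-\E[L_n\wedge1],\qquad L_n=\hat Z/Z .
\]
For the filters of Section~\ref{sec:main}, $\Delta_n$ is equivalent, up to a factor of order $n$, to the largest mean total variation error of the one-step forecasts. Moreover, each bound $\Delta_n^2\le B$ in Theorems~\ref{thm:cap} and~\ref{thm:B2} comes with the bound $\E|\hat\pi f-\pi f|\le8\sqrt B$ for every test function. Both facts are proved in Lemma~\ref{lem:test}.

For a set $\sA$ of trajectories, possibly depending on $Y$, let $\Hit(\sA)$ be the event that some ancestral line of the last generation lies in $\sA$. Outside this event $\hat\pi(\sA)=0$, and so $L_n\wedge1\le\1_{\Hit(\sA)}+L_n\hat\pi(\sA^c)$. It follows that
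\begin{equation}\label{eq:hit}
\begin{aligned}
\E[\pi(\sA)-\hat\pi(\sA)]&\ge\PP(X\in\sA)-\PP(\Hit(\sA))&&\text{for every online algorithm},\\
\Delta_n&\ge\PP(X\in\sA)-\PP(\Hit(\sA))&&\text{for every unbiased one}.
\end{aligned}
\end{equation}

\section{Main results}\label{sec:main}

\subsection{The capacity of a network}

Let $\mu$ be a probability measure on routes and let $K\sim\mu$. For $-1\le q<p$ write
\[
\mu_p(l\mid k_{0:q})=\mu(K_p=l\mid K_{0:q}=k_{0:q}).
\]
This is taken to be zero if the condition has probability zero. For $q=-1$ there is no conditioning, and we write $\mu_p(l)$.

\paragraph{The routed filter.} Each particle $\xi_p^k$ has a weight $W_p^k$ and remembers the sequence $R_p^k$ of slots visited by its ancestral line.
\begin{enumerate}
\item Every slot $k\in\sV_0$ with $\mu_0(k)>0$ draws $\xi_0^k\sim\eta_0$ independently and sets $W_0^k=\mu_0(k)$.
\item Every slot $l\in\sV_{p+1}$ computes
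\[
W_{p+1}^l=\sum_kW_p^k\,g_p(\xi_p^k)\,\mu_{p+1}(l\mid R_p^k).
\]
If this is zero, the slot stays empty. Otherwise it draws a parent $k$ with probability proportional to the $k$th term, and then $\xi_{p+1}^l\sim M_p(\xi_p^k,\cdot)$. Different slots act independently.
\item The last generation receives the weights $W_{n-1}^kg_{n-1}(\xi_{n-1}^k)$. Their sum is $\hat Z$, and the normalized weights define $\hat\pi$.
\end{enumerate}
Step 2 uses only the edges of the network. If $\mu$ is Markov with uniform marginals on layers of equal size, the routes need not be stored and this is an $\alpha$SMC algorithm \cite{WLH}.

\begin{definition}[capacity]
A \emph{profile} is an array $H=(H_{q,p})_{0\le q<p\le n}$ of positive constants. A \emph{chain} is a nonempty set $\{q_1<\dots<q_m\}\subset\{0,\dots,n-1\}$, with the conventions $q_0=-1$ and $q_{m+1}=n$. The \emph{energy} of $\mu$ and the \emph{capacity} of the network are
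\[
\cE_H(\mu)=\E_{K\sim\mu}\sum_{\text{chains}}\ \prod_{j=1}^m\mu_{q_j}(K_{q_j}\mid K_{0:q_{j-1}})\,H_{q_j,q_{j+1}},
\qquad \capa(H)=\frac1{\min_\mu\cE_H(\mu)} .
\]
\end{definition}

The energy is continuous in $\mu$, so the minimum is attained. Informally, $H_{q,p}$ is the number of candidates needed at time $q$ for one of them to explain $Y_{q:p-1}$. The reciprocal of $\mu_p(K_p\mid K_{0:q})$ is the number of slots at time $p$ over which such a candidate spreads its descendants. The energy is small when supply exceeds demand along every chain.

\begin{theorem}\label{thm:cap}
Assume \textup{(A)}. For every network and every profile $H$, the following hold.
\begin{itemize}
\item[(i)] The routed filter satisfies
\[
\Delta_n^2\le\PP\big(h_{q,p}(X_q)>H_{q,p}\text{ for some }q<p\le n\big)+\tfrac12\cE_H(\mu).
\]
For the best $\mu$ the last term is $1/(2\capa(H))$.
\item[(ii)] Let $\sA=\{x:h_{q,p}(x_q)\ge nH_{q,p}\text{ for all }q<p\le n\}$. Every online algorithm on the network satisfies
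\[
\PP(\Hit(\sA))\le2\capa(H).
\]
In particular, every unbiased one has $\Delta_n\ge\PP(X\in\sA)-2\capa(H)$.
\end{itemize}
\end{theorem}

Thus, when the information densities are concentrated, adaptive routing, load balancing and exact knowledge of the filter give essentially no advantage on a fixed network. Corollary~\ref{cor:net} makes this precise.

\subsection{Systematic or adaptive selection on the island level}

We now recall the algorithms of \cite{VDDM,DMOV}, with mutation according to $M_p$. Island $i$ has $N_2$ individuals, with empirical measure $\hat\eta_p^i$, and a weight $\Omega_p^i$. Initially the individuals are independent with law $\eta_0$, and $\Omega_0^i=1$. One iteration consists of three operations.
\begin{enumerate}
\item Multiply the weight of island $i$ by $\hat\eta_p^ig_p$.
\item Possibly perform \emph{selection on the island level} (SIL): draw $N_1$ islands independently with probabilities proportional to the weights, and give each copy the average weight.
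\item Replace each island, with empirical measure $\hat\eta$ say, by $N_2$ independent draws from $\hat\eta\bar Q_p/\hat\eta\bar g_p$. That is, select parents within the island in proportion to $g_p$ and mutate them.
\end{enumerate}
A particle $k$ on island $i$ has weight $W_p^k=\Omega_p^i/N$, and $\hat Z,\hat\pi$ are formed as in the routed filter. The {\DB} algorithm always performs SIL. The {\DBA} algorithm does so when $N_1\sum_i(\Omega^i/\sum_j\Omega^j)^2-1$ exceeds a threshold $\tau\ge0$. For {\DB} we set $\tau=0$ below.

These are not routed filters, since all individuals of a new island come from the same old island. A small island may consist of close relatives of one particle, so one might expect the system to behave like $N_1$ particles. It behaves like $N_1N_2$.

\begin{theorem}\label{thm:B2}
Assume \textup{(A)}. For all $N_1,N_2\ge1$ and all constants $H>0$, the {\DB} and {\DBA} algorithms satisfy
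\[
\Delta_n^2\le\PP\Big(\max_{q<n}h_{q,n}(X_q)>H\Big)+4n^{5/3}\Big(\frac1{N_1}+\frac{(1+\tau)H}{N_1N_2}\Big)^{1/3}.
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Assume \textup{(A)} and let $\varepsilon>0$. Suppose that some online algorithm with at most $N_0$ slots per layer has $\E|\hat\pi f-\pi f|\le\varepsilon$ for all test functions $f$. Then {\DB} and {\DBA} have $\Delta_n^2\le8\varepsilon$ whenever
\[
N_1\ge n^5\varepsilon^{-3}\qquad\text{and}\qquad N_1N_2\ge(1+\tau)\,n^6\varepsilon^{-4}N_0 .
\]
\end{corollary}

\begin{proof}
Let $H=nN_0/\varepsilon$ and $\sA=\{x:\max_qh_{q,n}(x_q)>H\}$. By \eqref{eq:h} and Markov's inequality, the given algorithm has $\PP(\Hit(\sA))\le nN_0/H=\varepsilon$. Then \eqref{eq:hit} gives $\PP(X\in\sA)\le2\varepsilon$, and Theorem~\ref{thm:B2} gives $\Delta_n^2\le2\varepsilon+4\cdot2^{1/3}\varepsilon$.
\end{proof}

\begin{remark}\label{rem:data}
Theorem~\ref{thm:B2} has no analogue for an arbitrary fixed sequence of potentials. Take $n=2$, $X_1=X_0\sim\operatorname{Bernoulli}(m^{-3})$, $g_0(x)=m^{6x}$, $g_1=1/g_0$ and $N_1=N_2=m^2$, and let $m\to\infty$. Then $Z=1$, $h_{0,2}=1$ and $h_{1,2}\le1+m^3=o(N)$. About $m$ initial particles equal $1$, so the total island weight is of order $m^5$. The islands without such a particle have total weight at most $m^2$. With probability tending to one, SIL eliminates all of them. The descendants of the other islands contribute to $\hat Z$ an amount of mean at most $N_2m^{-3}=1/m$. Hence $\hat Z\to0$ in probability for \DB.
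\end{remark}

\subsection{Selection on the island level at prescribed times}

Suppose now that SIL is performed between times $p-1$ and $p$ exactly when $p$ belongs to a given set $\mathsf T\subset\{1,\dots,n-1\}$. Let $r(p)$ be the largest element of $\mathsf T\cup\{0\}$ not exceeding $p$. Define $U_0=1$ and
\[
U_p=\max\Big\{1,\ \max_{q<p}\frac{U_q\,h_{q,p}(X_q)}{N_2}\Big\},\qquad
\Lambda=\max_{p<n}\frac{U_p}{U_{r(p)}}\,\frac{h_{p,n}(X_p)}{N_1N_2}.
\]

\begin{theorem}\label{thm:times}
Fix $n$ and $\mathsf T$. Consider any sequence of models satisfying \textup{(A)} and any sequence of sizes with $N_1\to\infty$. If $\Lambda\to0$ in probability, then $\Delta_n\to0$. If $\Lambda\to\infty$ in probability, then $\Delta_n\to1$.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Product models}

Consider a stationary hidden Markov model indexed by $\mathbb Z$, with positive observation density. Take the whole past as the initial datum $Y_{<0}$, so that the filter starts in its stationary regime. The \emph{information curve}
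\[
J(k)=I(X_0;Y_{0:k-1}\mid Y_{<0})
\]
is nondecreasing; denote its limit by $J(\infty)$. Throughout this section we assume the following.
\begin{itemize}
\item[\textbf{(I)}] There is $s>0$ such that $\sup_k\E[h_{0,k}(X_0)^s]<\infty$.
\end{itemize}
This implies $J(\infty)<\infty$. It holds with $s=1$ whenever the state space is finite, since $h_{0,k}(x)\le1/\eta_0(\{x\})$.

\begin{example}\label{ex:gauss}
Let $X_{p+1}=\vartheta X_p+\sigma\epsilon_p$ and $Y_p=X_p+\epsilon'_p$, with $0<|\vartheta|<1$, $\sigma>0$ and independent standard Gaussian noises. Let $P>0$ solve $P=\vartheta^2P/(1+P)+\sigma^2$, and put $\gamma=\vartheta/(1+P)$. The $j$th innovation has variance $1+P$ and covariance $P\gamma^j$ with $X_0$. Therefore
\[
J(k)=-\frac12\log\Big(1-\frac P{1+P}\,\frac{1-\gamma^{2k}}{1-\gamma^2}\Big),
\]
which is bounded and strictly increasing. The information density is distributed as $J(k)+\varrho_kGG'$, where $0\le\varrho_k<1$ and $G,G'$ are independent standard Gaussians. So (I) holds with $s=1/2$.
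\end{example}

We filter $d$ independent copies of the model as a single signal, and let $d\to\infty$. An algorithm \emph{loses the signal by time $n$} if there are sets $\sA$ with $\PP(X\in\sA)\to1$ and $\PP(\Hit(\sA))\to0$. By \eqref{eq:hit}, its errors then tend to one.

For $\theta\in\mathbb R$ let $H^\theta_{q,p}=\exp\{d(J(p-q)+\theta)\}$. Since
\begin{equation}\label{eq:scale}
t^{-n}\capa(H)\le\capa(tH)\le t^{-1}\capa(H)\qquad(t\ge1),
\end{equation}
each network has a unique \emph{margin} $\theta_d$ such that $\capa(H^{\theta_d})=1$.

\begin{corollary}\label{cor:net}
Assume \textup{(I)}, and take any sequence of networks with $\log n=o(d)$. If $\liminf\theta_d>0$, some routed filters have $\Delta_n\to0$. If $\limsup\theta_d<0$, every online algorithm loses the signal by time $n$.
\end{corollary}

From now on there are $N_1$ islands of $N_2$ slots, with
\[
d^{-1}\log N_1\to a_1\in(0,\infty),\qquad d^{-1}\log N_2\to a_2\in[0,\infty),\qquad a=a_1+a_2 .
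\]
An algorithm \emph{succeeds} if, for some $c>0$ and all large $d$, we have $\Delta_n\le e^{-cd}$ for all $n\le e^{cd}$. It \emph{fails} if it loses the signal by a time that does not depend on $d$.

\begin{corollary}\label{cor:B2}
Assume \textup{(I)}. If $a>J(\infty)$, then {\DB} and {\DBA} with fixed $\tau$ succeed. If $a<J(\infty)$, every online algorithm fails.
\end{corollary}

The range of interest is therefore $a_2<J(\infty)<a$, where a single island fails but the whole population is large enough.

\subsection{Limited fan-out}

An algorithm has \emph{fan-out} $D$ if, at each step, the children of the individuals of any one island lie on at most $D$ islands. These islands may be chosen adaptively. Define
\[
\lambda(a_2)=\sup_{k\ge1}\frac{J(k)-a_2}k\ \ge0 .
\]
In \emph{de Bruijn routing}, the islands are labelled by $\mathbb Z/N_1\mathbb Z$. The route starts on a uniform island and moves from island $i$ to island $Di+u$, with $u$ uniform on $\{0,\dots,D-1\}$. It takes a uniform slot on each island, and all choices are independent.

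\begin{corollary}\label{cor:fan}
Assume \textup{(I)}, $a>J(\infty)$ and $d^{-1}\log D\to b<\infty$. If $b>\lambda(a_2)$, the routed filter with de Bruijn routing succeeds. If $b<\lambda(a_2)$, every online algorithm with fan-out $D$ fails.
\end{corollary}

We have $\lambda(a_2)>0$ exactly when $a_2<J(\infty)$. In that case every network of subexponential degree, used for one hop per observation, fails however large $a_1$ is. This includes rings, meshes, hypercubes and expanders of bounded degree. Note also that $\lambda(a_2)$ can be positive when $a_2>J(1)$, that is, when each island is large enough for any single observation.

\subsection{Periodic communication}

Fix $T\ge1$, and suppose that a particle and its parent may lie on different islands only when the time of the particle is a multiple of $T$. By \emph{pooled selection} we mean the routed filter whose route takes an independent uniform island in each period and an independent uniform slot at each time. It runs a bootstrap filter on each island, and every $T$ steps it resamples individuals from the whole weighted population. Put
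\[
S(t)=\max\Big\{\sum_{j=1}^m\big(J(k_j)-a_2\big):\ m\ge0,\ k_j\ge1,\ k_1+\dots+k_m\le t\Big\}.
\]

\begin{corollary}\label{cor:period}
Assume \textup{(I)}.
\begin{itemize}
\item[(i)] If $a>J(\infty)+S(T-1)$, pooled selection succeeds. If $a<J(\infty)+S(T-1)$, every online algorithm with this communication schedule fails.
\item[(ii)] Fix $n$ and let $a_n^*=\max_{p<n}\{S(p)-S(T\lfloor p/T\rfloor)+J(n-p)\}$. With SIL at the multiples of $T$, we have $\Delta_n\to0$ if $a>a_n^*$, and $\Delta_n\to1$ if $a<a_n^*$.
\end{itemize}
\end{corollary}

The two thresholds can differ. In Example~\ref{ex:gauss}, take $T=2$ and $J(1)<a_2<J(2)$. Then $S(1)=0$, $S(2)=J(2)-a_2$ and $S(3)=J(3)-a_2$. For
\[
J(\infty)<a<J(\infty)+J(3)-J(2),
\]
pooled selection at even times succeeds, whereas SIL at even times has $\Delta_n\to1$ for a large fixed $n$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:cap}(ii)}

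We begin with a lemma that is also used for the corollaries.

\begin{lemma}\label{lem:conv}
Fix an online algorithm and a chain $q_1<\dots<q_m$. For each $j$ and each $k\in\sV_{q_{j-1}}$, let $\kappa_j(k,\cdot)$ be a $\cG_{q_j}$-measurable subprobability measure on $\sV_{q_j}$, where $\sV_{-1}=\{k_0\}$ is a single point. Then, summing over occupied slots,
\[
V=\sum_{k_1,\dots,k_m}\ \prod_{j=1}^m\kappa_j(k_{j-1},k_j)\,h_{q_j,q_{j+1}}(\xi_{q_j}^{k_j})
\qquad\text{satisfies}\qquad\E V\le1 .
\]
\end{lemma}

\begin{proof}
All factors except $h_{q_m,q_{m+1}}(\xi_{q_m}^{k_m})$ are $\cG_{q_m}$-measurable. That factor has conditional mean one by \eqref{eq:h}, since the particle is $\cG_{q_m}$-measurable and the seed is independent of $Y$. Summing over $k_m$ then removes $\kappa_m$ without increasing the expectation. Repeat with $m-1,\dots,1$.
\end{proof}

We may assume $\PP(\Hit(\sA))>0$. On this event let $K$ be the route of the first ancestral line lying in $\sA$, in some fixed order of the slots. Let $\mu$ be the conditional law of $K$ given $\Hit(\sA)$. It is a nonrandom probability measure on routes.

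For a given chain, apply Lemma~\ref{lem:conv} with $\kappa_1(k_0,\cdot)=\mu_{q_1}$ and, for $j\ge2$,
\[
\kappa_j(k,l)=\mu_{q_j}\big(l\mid R_{q_{j-1}}^k\big).
\]
Here $R_q^k$ is the sequence of slots visited by the ancestral line of $\xi_q^k$, which is $\cG_q$-measurable. On $\Hit(\sA)$ we keep only the term $k_j=K_{q_j}$ and obtain
\[
V\ge n^m\prod_{j=1}^m\mu_{q_j}(K_{q_j}\mid K_{0:q_{j-1}})\,H_{q_j,q_{j+1}} .
\]
Divide by $n^m$, take expectations and sum over chains:
\[
\PP(\Hit(\sA))\,\cE_H(\mu)\le\sum_{m=1}^n\binom nm n^{-m}=(1+1/n)^n-1<2 .
\]
As $\cE_H(\mu)\ge1/\capa(H)$, the bound follows. The last assertion is \eqref{eq:hit}. \qed

\subsection{Planting the signal}

This subsection applies to the routed filter and to all the island algorithms of Section~\ref{sec:main}. Replacing $g_p$ by $\bar g_p$ multiplies all weights by a common factor and does not change the sampling. We make this replacement from now on. Then
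\[
L_p:=\sum_kW_p^k\quad(p<n)\qquad\text{satisfies}\qquad L_0=1,\quad L_{p+1}=\sum_kW_p^k\bar g_p(\xi_p^k)>0,
\]
and the last formula gives $L_n=\hat Z/Z$. Let $\cF_p$ be generated by $Y_{<p}$ and by the particles and parent indices up to time $p$. Let $\cF_n=\cF_{n-1}\vee\sigma(Y)$.

In each algorithm, $\cF_p$ and $Y_p$ determine the weights $W_{p+1}^l$ and a stochastic matrix $\beta_p$ such that
\begin{equation}\label{eq:parent}
W_{p+1}^l\,\PP(k\text{ is the parent of }l\mid\cF_p,Y)=W_p^k\,\bar g_p(\xi_p^k)\,\beta_p(k,l).
\end{equation}
For the routed filter, $\beta_p(k,l)=\mu_{p+1}(l\mid R_p^k)$. For an iteration with SIL, $\beta_p(k,l)=1/N$. For one without SIL, $\beta_p(k,\cdot)$ is uniform on the island of $k$. Summing \eqref{eq:parent} over $l$ and iterating shows that the algorithms are unbiased, and that
\begin{equation}\label{eq:A}
A_p:=\sum_kW_p^k\,h_{p,n}(\xi_p^k)=\E[L_n\mid\cF_p,Y]\qquad(0\le p<n).
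\end{equation}
We put $A_{-1}=1$, and note that $A_{n-1}=L_n$.

The \emph{planted law} $\PP^*$ is defined as follows. Draw $(X,Y)$ from the model. Choose a marked slot $K_0$ with probabilities $W_0^k$, put $X_0$ there, and fill the other slots as usual. Given the system at time $p$, choose $K_{p+1}\sim\beta_p(K_p,\cdot)$. Perform the selection step conditioned on $K_p$ being the parent of $K_{p+1}$. Put $X_{p+1}$ in slot $K_{p+1}$, and mutate the other particles as usual.

\begin{lemma}\label{lem:plant}
For $p<n$ and $\cF_p$-measurable $F\ge0$, we have $\E^*[F\,\1\{K_p=k\}]=\E[F\,W_p^k]$. For $p\le n$, the density of $\PP^*$ with respect to $\PP$ on $\cF_p$ is $L_p$.
\end{lemma}

\begin{proof}
The first claim holds for $p=0$ by construction. Suppose that it holds for $p$, and condition on $\cF_p$ and $K_p=k$. The observation $Y_p$ has density $g_p(\xi_p^k,\cdot)$ under $\PP^*$, while under $\PP$ it has its predictive density. This contributes the factor $\bar g_p(\xi_p^k)$. Choosing $K_{p+1}=l$ contributes $\beta_p(k,l)$. By \eqref{eq:parent}, conditioning the selection step contributes
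\[
\1\{k\text{ is the parent of }l\}\,\frac{W_{p+1}^l}{W_p^k\bar g_p(\xi_p^k)\beta_p(k,l)} .
\]
Mutation has the same law under both measures, since $X_{p+1}\sim M_p(\xi_p^k,\cdot)$. Multiplying these factors by $W_p^k$ and summing over $k$ gives $W_{p+1}^l$, as required. The second claim follows by summing over the mark. For $p=n$, only the factor $\bar g_{n-1}$ is added.
\end{proof}

Each $L_r$ and $A_p$ has mean one under $\PP$. For $1\le r\le p$, the variable $L_r$ is determined by $\cF_{p-1}$ and $Y$. Lemma~\ref{lem:plant} and \eqref{eq:A} therefore give
\begin{equation}\label{eq:ratios}
\E^*[1/L_r]=\E^*[L_r/A_{p-1}]=\E^*[A_p/L_n]=1\qquad(0\le r\le p<n).
\end{equation}
By Lemma~\ref{lem:lecam}, we also have
\begin{equation}\label{eq:phi}
\Delta_n^2\le\E^*\phi(L_n),\qquad\phi(t)=\frac{t-1}{t+1}.
\end{equation}
The function $\phi$ is increasing, concave and at most one.

\subsection{Proof of Theorem~\ref{thm:cap}(i)}

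Under $\PP^*$, the marked route $K$ has law $\mu$ and is independent of $(X,Y)$, so it may be drawn in advance. Write $\E'$ for expectation under $\PP^*$ given $(X,Y,K)$. On pairs consisting of a partial route and a state, define
\[
\Gamma_p=\sum_kW_p^k\,\delta_{(R_p^k,\xi_p^k)},\qquad
\mathbf Q_p\big((R,x),\cdot\big)=\bar g_p(x)\sum_l\mu_{p+1}(l\mid R)\,\delta_{(R,l)}\otimes M_p(x,\cdot).
\]
The measure $\Gamma_p\mathbf Q_p$ gives mass $W_{p+1}^l$ to the routes ending at $l$. If $l$ is unmarked, the conditional mean of its contribution to $\Gamma_{p+1}$ is the restriction of $\Gamma_p\mathbf Q_p$ to these routes. With $u_p=\E'W_p^{K_p}$, we get the inequalities between measures
\[
\E'\Gamma_0\le\mu_0\otimes\eta_0+u_0\,\delta_{(K_0,X_0)},\qquad
\E'\Gamma_{p+1}\le(\E'\Gamma_p)\mathbf Q_p+u_{p+1}\,\delta_{(K_{0:p+1},X_{p+1})}.
\]
Iterate them. The measure $(\mu_0\otimes\eta_0)\mathbf Q_0\cdots\mathbf Q_{p-1}$ gives mass $\mu_p(l)$ to the routes ending at $l$. The measure $\delta_{(K_{0:q},X_q)}\mathbf Q_q\cdots\mathbf Q_{p-1}$ gives them mass $h_{q,p}(X_q)\mu_p(l\mid K_{0:q})$. Hence
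\[
u_p\le\mu_p(K_p)+\sum_{q<p}u_q\,h_{q,p}(X_q)\,\mu_p(K_p\mid K_{0:q}),\qquad
\E'L_n\le1+\sum_{q<n}u_q\,h_{q,n}(X_q).
\]
Expanding the recursion yields $\E'L_n\le1+\Sigma$, where
\[
\Sigma=\sum_{\text{chains}}\ \prod_{j=1}^m\mu_{q_j}(K_{q_j}\mid K_{0:q_{j-1}})\,h_{q_j,q_{j+1}}(X_{q_j}).
\]
By \eqref{eq:phi} and Jensen's inequality, $\Delta_n^2\le\E^*[\Sigma/(2+\Sigma)]$. Let $\sG$ be the event that $h_{q,p}(X_q)\le H_{q,p}$ for all $q<p\le n$. We bound the ratio by one on $\sG^c$ and by $\Sigma/2$ on $\sG$. Since $\E^*[\Sigma\1_\sG]\le\cE_H(\mu)$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:B2}}

The next two lemmas hold for every rule that decides on SIL from the time and the current weights. Let $\cH_{-1}=\sigma(X,Y)$ and $\cH_p=\cH_{-1}\vee\cF_p\vee\sigma(K_{0:p})$. The \emph{marked island} is the one containing $K_p$. Denote its empirical measure by $\hat\eta_p^*$ and its weight by $\Omega_p^*$, and put
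\[
\ell_p=\prod_{q<p}\hat\eta_q^*\bar g_q,\qquad v_p=\hat\eta_p^*h_{p,n}.
\]
If the islands are too small, $\ell_p$ may be enormous under $\PP^*$. The point of the first lemma is that $\ell_p$ is unlikely to decrease much, so that its size cancels out of $v_p$.

\begin{lemma}\label{lem:island}
Let $0\le q\le p<n$.
\begin{itemize}
\item[(a)] $\E^*[\ell_q/\ell_p]=\E^*[\ell_q\,\hat\eta_q^*h_{q,p}/\ell_p]=1$.
\item[(b)] $\E^*[\ell_p\mid X,Y]\le1+N_2^{-1}\sum_{t<p}\E^*[\ell_t\mid X,Y]\,h_{t,p}(X_t)$.
\item[(c)] We can write $v_p=v_p'v_p''$ with nonnegative factors such that
\[
\E^*[v_p'\mid X,Y]\le1+\frac1{N_2}\sum_{t\le p}h_{t,n}(X_t),\qquad\E^*v_p''\le n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given $\cH_{t-1}$, the marked island at time $t$ consists of $X_t$ and of $N_2-1$ independent draws from $\hat\eta_{t-1}^*\bar Q_{t-1}/\hat\eta_{t-1}^*\bar g_{t-1}$, or from $\eta_0$ if $t=0$. This is true whether or not SIL is performed. So the joint law of $(X,Y)$ and the marked islands is the same as for $N_1=1$. In that case $\ell_p=L_p$ is the density on $\cF_p$. Both numerators in (a) are $\cF_p$-measurable and have mean one under $\PP$, which proves (a).

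The same description shows that, for $t<m\le n$,
\begin{equation}\label{eq:step}
\E^*[\ell_t\,\hat\eta_t^*h_{t,m}\mid\cH_{t-1}]\le\ell_{t-1}\,\hat\eta_{t-1}^*h_{t-1,m}+\frac{\ell_t\,h_{t,m}(X_t)}{N_2},
\end{equation}
where the first term on the right is read as $1$ if $t=0$. Taking $m=p$ and summing over $t<p$ gives (b).

For (c), let $\ell_t^\vee=\max_{j\le t}\ell_j$, which is $\cH_{t-1}$-measurable and nondecreasing. Put $v_t'=\ell_tv_t/\ell_t^\vee$, $v_t''=\ell_t^\vee/\ell_t$ and $v_{-1}'=1$. Dividing \eqref{eq:step} with $m=n$ by $\ell_t^\vee$ gives
\[
\E^*[v_t'\mid\cH_{t-1}]\le v_{t-1}'+h_{t,n}(X_t)/N_2 ,
\]
and the first bound follows. The second follows from (a), since $v_p''\le\sum_{j\le p}\ell_j/\ell_p$.
\end{proof}

Define $z_p=L_pv_p/N_1$ if SIL is performed between times $p-1$ and $p$. Otherwise, and for $p=0$, define $z_p=\Omega_p^*h_{p,n}(X_p)/N$.

\begin{lemma}\label{lem:tel}
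For every event $\sG\in\sigma(X,Y)$,
\[
\Delta_n^2\le\PP(\sG^c)+2\sum_{p<n}\E^*\big[\1_\sG\min(1,z_p/A_{p-1})\big].
\]
\end{lemma}

\begin{proof}
With SIL, $z_p$ is the contribution of the marked island to $A_p$. Given $\cH_{p-1}$, the other islands are independent of it and are generated as under $\PP$. Without SIL, $z_p$ is the contribution of the marked particle. It is $\cH_{p-1}$-measurable, and the other particles are generated as under $\PP$. In both cases \eqref{eq:A} gives $\E^*[A_p-z_p\mid\cH_{p-1},z_p]\le A_{p-1}$. By Jensen's inequality,
\begin{align*}
\E^*[\phi(A_p)\mid\cH_{p-1},z_p]-\phi(A_{p-1})&\le\phi(A_{p-1}+z_p)-\phi(A_{p-1})\\
&=\frac{2z_p}{(1+A_{p-1})(1+A_{p-1}+z_p)}\le2\min\Big(1,\frac{z_p}{A_{p-1}}\Big).
\end{align*}
Multiply by $\1_\sG$, take expectations and sum over $p$. As $\phi(A_{-1})=0$, $A_{n-1}=L_n$ and $\phi\le1$, the claim follows from \eqref{eq:phi}.
\end{proof}

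To prove the theorem, take $\sG=\{\max_qh_{q,n}(X_q)\le H\}$ and $\varepsilon=1/N_1+(1+\tau)H/N$. On $\sG$,
\[
\frac{z_p}{L_p}\le\frac HN\,\frac{\Omega_p^*}{L_p}+\frac{v_p}{N_1}.
\]
The selection rule ensures that $N_1^{-1}\sum_i(\Omega_p^i/L_p)^2\le1+\tau$. So Lemma~\ref{lem:plant} gives
\[
\E^*\Big[\frac{\Omega_p^*}{L_p}\Big]=\E\sum_i\frac{\Omega_p^i}{N_1}\,\frac{\Omega_p^i}{L_p}\le(1+\tau)\,\E L_p=1+\tau .
\]
By Lemma~\ref{lem:island}(c) and the Cauchy--Schwarz inequality, $\E^*[\1_\sG\sqrt{v_p}]\le\sqrt{n(1+nH/N_2)}$. Therefore
\[
\E^*\Big[\1_\sG\sqrt{z_p/L_p}\Big]\le\sqrt{\frac{(1+\tau)H}N}+\sqrt{\frac n{N_1}+\frac{n^2H}N}\le2n\sqrt\varepsilon .
\]
Using $\min(1,t)\le t^{1/3}$, H\"older's inequality and \eqref{eq:ratios}, we obtain
\[
\E^*\big[\1_\sG\min(1,z_p/A_{p-1})\big]\le\Big(\E^*\frac{L_p}{A_{p-1}}\Big)^{1/3}\Big(\E^*\Big[\1_\sG\sqrt{z_p/L_p}\Big]\Big)^{2/3}\le(2n)^{2/3}\varepsilon^{1/3}.
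\]
Lemma~\ref{lem:tel} completes the proof, since $2^{5/3}<4$. \qed

\subsection{Proof of Theorem~\ref{thm:times}}

Write $F\preceq F'$ if $F/F'$ is bounded in $\PP^*$-probability along the sequence. Note that $\Lambda$ has the same law under $\PP$ and $\PP^*$.

By Lemma~\ref{lem:island}(b) and induction, $\E^*[\ell_p\mid X,Y]\le2^pU_p$, so $\ell_p\preceq U_p$. The marked island contains $X_q$, so $\hat\eta_q^*h_{q,p}\ge h_{q,p}(X_q)/N_2$. Lemma~\ref{lem:island}(a) then gives $1\preceq\ell_p$ and $\ell_qh_{q,p}(X_q)/N_2\preceq\ell_p$. By induction, $U_p\preceq\ell_p$.

At time $r=r(p)$ all island weights equal $L_r$. Hence $\Omega_p^*=L_r\ell_p/\ell_r$.

Suppose that $\Lambda\to\infty$. For each $p$, \eqref{eq:ratios} gives
\[
\frac{U_p}{U_r}\frac{h_{p,n}(X_p)}N\preceq\frac{\Omega_p^*h_{p,n}(X_p)}N\le A_p\preceq L_n .
\]
Thus $L_n\to\infty$ in $\PP^*$-probability, and $\Delta_n=1-\E^*\min(1,1/L_n)\to1$.

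Suppose that $\Lambda\to0$. If $p\notin\mathsf T$, then by \eqref{eq:ratios},
\[
\frac{z_p}{A_{p-1}}=\frac{L_r}{A_{p-1}}\,\frac{\ell_p}{\ell_r}\,\frac{h_{p,n}(X_p)}N\preceq\Lambda .
\]
If $p\in\mathsf T$, then \eqref{eq:ratios} and Lemma~\ref{lem:island}(c) give $z_p/A_{p-1}\preceq1/N_1+\max_qh_{q,n}(X_q)/N$. By Lemma~\ref{lem:island}(a), $1\preceq\ell_q/\ell_{r(q)}\preceq U_q/U_{r(q)}$, so the last term is $\preceq\Lambda$. In both cases $z_p/A_{p-1}\to0$ in probability. Lemma~\ref{lem:tel}, with $\sG$ the whole space, gives $\Delta_n\to0$. \qed

\subsection{Proofs of the corollaries in Section~\ref{sec:app}}

For $\delta>0$ let $\sA_\delta=\{x:h_{q,p}(x_q)\ge H_{q,p}^{-\delta}\text{ for all }q<p\le n\}$. By Lemma~\ref{lem:conc} and a union bound,
\begin{equation}\label{eq:conc}
\PP\big(H_{q,p}^{-\delta}\le h_{q,p}(X_q)\le H_{q,p}^{\delta}\text{ for all }q<p\le n\big)\ge1-2n^2e^{-c_\delta d}.
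\end{equation}
To prove failure it thus suffices to find $\delta$ and a fixed $n$ with $\PP(\Hit(\sA_\delta))\to0$.

\begin{proof}[Proof of Corollary~\ref{cor:net}]
If $\theta_d\ge2\delta$, then $\capa(H^\delta)\ge e^{\delta d}$ by \eqref{eq:scale}. Apply Theorem~\ref{thm:cap}(i) and \eqref{eq:conc}. If $\theta_d\le-3\delta$, then $\capa(H^{-2\delta})\le e^{-\delta d}$. Since $nH^{-2\delta}\le H^{-\delta}$ for large $d$, Theorem~\ref{thm:cap}(ii) gives $\PP(\Hit(\sA_\delta))\le2e^{-\delta d}$, while $\PP(X\in\sA_\delta)\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B2}]
If $a>J(\infty)+\delta$, apply Theorem~\ref{thm:B2} with $H=e^{d(J(\infty)+\delta)}$. By \eqref{eq:conc} and $a_1>0$, the bound is at most $n^2e^{-c'd}$ for some $c'>0$ and large $d$. If $a<J(n)-\delta$ for some fixed $n$, apply Lemma~\ref{lem:conv} to the chain $\{0\}$ with $\kappa_1=1/N$. This gives $\PP(\Hit(\sA_\delta))\le Ne^{-d(J(n)-\delta)}\to0$.
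\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fan}]
Under de Bruijn routing each $K_p$ is uniform. After $k$ steps from island $i$, the route is on island $D^ki+u$, with $u$ uniform on $\{0,\dots,D^k-1\}$. Hence
\[
\mu_p(l)=\frac1N,\qquad\mu_{q+k}(l\mid K_{0:q})\le\frac1{N_2D^k}+\frac1N .
\]
Let $b>\lambda(a_2)$. We have $a_2+kb-J(k)\ge k(b-\lambda(a_2))$ for all $k\ge1$, and $a>J(\infty)$. So for small $\delta$ and large $d$, uniformly in the time indices,
\[
\mu_p(l\mid K_{0:q})\,H_{q,p}^\delta\le e^{-\delta d},\qquad H_{q,n}^\delta/N\le e^{-\delta d}.
\]
A chain of $m$ elements contributes $m-1$ factors of the first kind and one of the second. Thus $\cE_{H^\delta}(\mu)\le(1+e^{-\delta d})^n-1$. Success follows from Theorem~\ref{thm:cap}(i) and \eqref{eq:conc}.

Let $b<\lambda(a_2)$. Choose $k$ and $\delta$ with $J(k)>a_2+kb+2\delta$, then an integer $m>a/\delta$, and put $n=mk$. A particle has at most $N_2D^k$ descendants $k$ steps later. Apply Lemma~\ref{lem:conv} to the chain $\{0,k,\dots,(m-1)k\}$. Take $\kappa_1=1/N$, and for $j\ge2$ let $\kappa_j(l,\cdot)$ put mass $1/(N_2D^k)$ on each descendant of $l$. These kernels are $\cG_{q_j}$-measurable even if the links are adaptive. We get
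\[
\PP(\Hit(\sA_\delta))\le N(N_2D^k)^{m-1}e^{-dm(J(k)-\delta)}\le e^{d(a-m\delta+o(1))}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:period}]
For pooled selection, $\mu_p(K_p\mid K_{0:q})$ equals $1/N_2$ if $q$ and $p$ lie in the same period $\{jT,\dots,jT+T-1\}$, and $1/N$ otherwise. Split a chain according to periods. In $\cE_{H^\delta}(\mu)$, the factors indexed by one nonempty part have product at most
\[
\exp\{d(S(T-1)+J(\infty)+T\delta-a+o(1))\}.
\]
If $a>J(\infty)+S(T-1)$, this is at most $e^{-\delta d}$ for small $\delta$ and large $d$. Then $\cE_{H^\delta}(\mu)\le(1+2^Te^{-\delta d})^n-1$, and success follows as before.

If $a<J(\infty)+S(T-1)$, take $k_1,\dots,k_m$ attaining $S(T-1)$. The chain $\{0,k_1,k_1+k_2,\dots,k_1+\dots+k_m\}$ lies in the first period. Apply Lemma~\ref{lem:conv} with $\kappa_1=1/N$ and, for $j\ge2$, with $\kappa_j(l,\cdot)$ uniform on the island of $l$. For $n\ge T$ this gives
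\[
\PP(\Hit(\sA_\delta))\le\exp\{d(a-S(T-1)-J(n-T+1)+T\delta+o(1))\}.
\]
This tends to zero for a large fixed $n$ and small $\delta$, which proves (i).

By \eqref{eq:conc} and induction, $d^{-1}\log U_p\to S(p)$ in probability. Hence $d^{-1}\log\Lambda\to a_n^*-a$, and (ii) follows from Theorem~\ref{thm:times}.
\end{proof}

\appendix
\section{Technical results}\label{sec:tech}

The first lemma is the classical comparison of total variation with Le Cam's divergence.

\begin{lemma}\label{lem:lecam}
If $d\PP^*=L\,d\PP$ with $L>0$, then $(\frac12\E|L-1|)^2\le\E^*[(L-1)/(L+1)]$.
\end{lemma}

\begin{proof}
Let $u=1/L$. Then $\E^*u=1$ and $\E|L-1|=\E^*|1-u|$. By the Cauchy--Schwarz inequality,
\[
(\E^*|1-u|)^2\le2\,\E^*\frac{(1-u)^2}{1+u}=2\,\E^*\Big[2\,\frac{1-u}{1+u}-(1-u)\Big]=4\,\E^*\frac{L-1}{L+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:test}
Consider any of the filters of Section~\ref{sec:main}.
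\begin{itemize}
\item[(a)] Let $e_p$ be the mean total variation distance between the law of $Y_p$ given $Y_{<p}$ and its estimate, which has density $\sum_kW_p^kg_p(\xi_p^k,\cdot)/\sum_kW_p^k$. Then $\frac12\max_{p<n}e_p\le\Delta_n\le\sum_{p<n}e_p$.
\item[(b)] If $B$ is the right-hand side in Theorem~\ref{thm:cap}(i) or Theorem~\ref{thm:B2}, the corresponding filter has $\E|\hat\pi f-\pi f|\le8\sqrt B$ for every test function $f$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $t_p=L_{p+1}/L_p$. Then $e_p=\frac12\E|t_p-1|$, and $\E[t_p\mid\cF_p]=1$ by \eqref{eq:h}. The upper bound follows from $L_n-1=\sum_p(t_p-1)\prod_{j>p}t_j$. For the lower bound use $|t_p-1|\le t_p|L_p-1|+|L_{p+1}-1|$. Since $(L_p)$ is a martingale, each term on the right has mean at most $2\Delta_n$.

(b) Form a second model whose state at time $p$ is $X_{0:p}$. Append to its last observation a bit $O$ with $\PP(O=1\mid X,Y)=(1+f(X))/3$. This model satisfies (A). Its functions $h'$ satisfy $h'_{q,p}=h_{q,p}$ for $p<n$ and $h'_{q,n}\le2h_{q,n}$, because all conditional probabilities of $O$ lie in $[1/3,2/3]$. Doubling $H_{q,n}$, or $H$, in the relevant theorem shows that its error satisfies $(\Delta_n')^2\le2B$.

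The particle system is unchanged and $L_n'=tL_n$, where $t$ is the ratio of the estimated to the true probability of $O$ given $Y$. We have $\E[t\mid\cF_n]=1$ and $\E|t-1|=\frac23\E|\hat\pi f-\pi f|$. As in (a), $\E|t-1|\le2\Delta_n+2\Delta_n'$. Hence $\E|\hat\pi f-\pi f|\le3(1+\sqrt2)\sqrt B$.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume \textup{(I)}. For every $\delta>0$ there is $c_\delta>0$ such that the product model satisfies, for all $d$ and $q<p$,
\[
\PP\big(|\log h_{q,p}(X_q)-dJ(p-q)|>\delta d\big)\le2e^{-c_\delta d}.
\]
\end{lemma}

\begin{proof}
By stationarity, $\log h_{q,p}(X_q)$ is a sum of $d$ independent copies of the one-coordinate variable $\iota_k=\log h_{0,k}(X_0)$, with $k=p-q$. The law of $X_0$ given $Y_{<k}$ has density $h_{0,k}$ with respect to $\eta_0$, so $\E e^{-\iota_k}=1$. Together with (I), this gives $\sup_k\E e^{(s\wedge1)|\iota_k|}<\infty$. Bernstein's inequality therefore applies with constants that do not depend on $k$.
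\end{proof}

\end{document}
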